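# On the Optimal Accuracy of Discrete Time Approximations to Age of Information With Ber/G/1/1 Queues

Claude

*Autonomous unpublished manuscript*

**Abstract.** In this paper, we determine how closely a Ber/G/1/1 queue with slot length $h$ can reproduce, at the grid points, the stationary age of information (AoI) distribution of an M/G/1/1 queue with phase-type service. The discrete service distribution may be any distribution with finite mean, and the arrival probability $p$ only has to satisfy $p/h\to\lambda$, the continuous arrival rate. Apart from a boundary case, the answer is given by the nonreal roots of $2\lambda G(s)=\lambda+s$, where $G$ is the service time transform. If there are no such roots, as for exponential service, or if they lie far enough to the left, the error can be made zero for all small $h$. Otherwise the best error is $h^{r+o(1)}$ for an explicit $r\ge1$, which need not be an integer. We prove the lower bound and construct a queue that meets it. We also find the optimal order when the offset of the grid may be tuned. Without an offset, every phase-type service of a given load admits an order above one if and only if that load is at most $2.3016\ldots$

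## I. Introduction

Monitoring and control systems depend on recent information. The age of information measures this by the time elapsed since the newest delivered packet was generated [1]. It is studied in both continuous and slotted time, and one kind of model is often used in place of the other.

In continuous time, the mean AoI of the M/M/1/1 queue was found in [2]. A general formula for the stationary AoI distribution was given in [3]. Bufferless systems were treated by Palm calculus in [4], and phase-type models by matrix methods in [5]. In discrete time, mean ages were derived in [6] and distributions in [7]. Zhang and Xu [8] analyzed the Ber/G/1/1 queue through a two-dimensional Markov chain. Recently, Cao [9] characterized the AoI distribution of slotted G/G/1/C queues and bounded the error of truncating the service time within the slotted model.

Our starting point is a proposal in [8]: obtain the continuous AoI distribution from an approximating discrete system, and thereby avoid a Laplace inversion. It is proved there that the mean AoI of the Ber/Geo/1/1 queue tends to that of the M/M/1/1 queue. Limits of this kind for the mean and peak AoI of two parallel queues were obtained in [10]. These results concern particular discretizations. However, the Ber/G/1/1 queue has infinitely many parameters, and one may hope to tune them for much higher accuracy.

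In this paper, we find how far such tuning can go when the continuous service time is phase-type. The work goes beyond the earlier limit theorems in two ways. Firstly, our lower bound holds for every choice of discrete parameters with the correct limiting arrival rate. Secondly, we construct discrete queues that attain the optimal order, and in many cases have no error at all. To our knowledge, neither kind of result was available for the AoI distribution.

The obstacle is that service probabilities must be nonnegative. Order barriers caused by positivity are classical in numerical analysis, a well-known example being that of Bolley and Crouzeix [11]. The idea of our lower bound comes from Pringsheim's theorem, by which a power series with nonnegative coefficients has a dominant singularity on the positive axis [12]. We prove the quantitative version that we need directly.

Section II sets up the two queues and the approximation problem. Section III states the bounds and applies them to particular service times and loads. Section IV evaluates the optimal orders for Erlang service, and Section V concludes. The longer proofs are in the appendices.

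## II. System Model and Problem Formulation

In the continuous system, packets arrive as a Poisson process of rate $\lambda$, and a packet that finds the server busy is dropped. Service times are independent copies of a phase-type variable $S$ with no atom at zero. Let $g$ be its density, $G(s)=\mathbb E e^{-sS}$ its transform, and $\rho=\lambda\mathbb ES$ the load.

We use the following standard facts [13]. The density $g$ is positive on $(0,\infty)$. It is an *exponential polynomial*, that is, a finite linear combination of terms $t^ie^{-\gamma t}$ with complex $\gamma$. The rational function $G$ has a unique pole of largest real part, which is real and is denoted by $-\mu$. Hence $g(t)\sim ct^{k-1}e^{-\mu t}$ as $t\to\infty$, with $c>0$ and $k\geq1$. Put
$$\beta=\min(\lambda,\mu).$$

Just after a delivery the AoI equals $S$. The next delivery follows after an independent time $X+S'$, where $X$ is exponential with rate $\lambda$ and $S'$ is a copy of $S$. By the renewal reward theorem, the stationary AoI $\Delta$ has distribution function (see also [3], [4])
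$$F(t)=A\,\mathbb E\big[(t-S)^+-(t-S-X-S')^+\big],\qquad 1/A=\mathbb E[X+S].\tag{1}$$

In the discrete system, a packet arrives at the start of each slot with probability $p$, and the AoI is recorded at the end of each slot. The service time $B\ge1$ has finite mean and probabilities $q_n=\Pr\{B=n\}$. The number $I$ of idle slots in a cycle has $\Pr\{I=l\}=p(1-p)^l$, $l\ge0$. The same renewal argument gives the stationary AoI $\Delta_h$, counted in slots (see also [9, Eq. (3)]):
$$\Pr\{\Delta_h=n\}=ah\Pr\{B\le n<B+I+B'\},\qquad 1/a=h\,\mathbb E[I+B].\tag{2}$$

*Remark.* The chain in [8] applies the hazard rate of $B$ at $m$ to a packet that has already used $m$ slots. Its general formula is therefore (2) for the distribution $\tilde q_1=q_1$, $\tilde q_{n+1}=(1-q_1)q_n$. This equals $q$ for geometric service. Since $\tilde q$ is again a service distribution, our lower bounds also cover that formula.

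**Definition 1.** A *scheme* assigns to each small $h>0$ a Ber/G/1/1 queue $(p,q)$ and an offset $\theta\in[0,1]$, with $p/h\to\lambda$ as $h\to0$. Its error is
$$\mathcal E(h)=\sup_{n\ge1}\big|\Pr\{\Delta_h\le n\}-F((n+\theta)h)\big|.\tag{3}$$
In a scheme of *type 1*, the offset is a prescribed constant different from $1/2$. In a scheme of *type 2*, it is chosen freely and may depend on $h$.

The plain comparison at slot boundaries is type 1 with $\theta=0$. In that case $\mathcal E(h)=0$ means that $\Delta_h$ has exactly the distribution of $\lceil\Delta/h\rceil$. Type 2 includes the continuity correction $\theta=1/2$.

**Definition 2.** Let $Y(s)=\lambda G(s)/(\lambda+s)$ be the transform of the cycle $X+S$. A *root* is a complex solution of
$$Y(s)=1/2.\tag{4}$$
List the roots with positive imaginary part as $s_1,s_2,\ldots$, with multiplicity and in order of nonincreasing real part. Put $\alpha_j=-\operatorname{Re}s_j$, and $\alpha_j=\infty$ if $s_j$ does not exist.

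Since $Y'<0$ on $(-\beta,\infty)$, this interval contains exactly one root. It is simple and positive, and we call it $s_0$.

## III. Accuracy of the Discrete AoI Distribution: Ber/G/1/1 Queues

### A. Optimal order: general phase-type service

We begin with the obvious scheme, which serves as a baseline.

**Theorem 1.** *Take $p=1-e^{-\lambda h}$ and $B=\lceil S/h\rceil$. Then $\mathcal E(h)=O(h)$ for every $\theta$, and $\mathcal E(h)=O(h^2)$ for $\theta=1/2$.*

*Proof.* We may take $I=\lfloor X/h\rfloor$. Then $\tilde S=h(B-\frac12)$ and $\tilde X=h(I+\frac12)$ are the midpoints of the slots containing $S$ and $X$. Summing (2) shows that $\Pr\{\Delta_h\le n\}$ is expression (1) at $t=(n+\frac12)h$, with $S,S',X$ replaced by their midpoints.

Let $\psi(x)=x$ or $\psi(x)=(u-x)^+$. A slot on which $\psi$ is affine contributes to $|\mathbb E\psi(\tilde S)-\mathbb E\psi(S)|$ at most $h^2$ times the oscillation of $g$ on that slot. The slot containing $u$ contributes at most $h^2\sup g$. As $g$ has bounded variation, the total is $O(h^2)$, uniformly in $u$. The same holds for $X$.

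Replacing the variables one at a time proves the claim for $\theta=1/2$. The other offsets follow because $F$ is Lipschitz. ∎

For $j\in\{1,2\}$ with $\alpha_j<\beta$, define
$$r_j=\frac{j\mu}{\mu-\max(\alpha_j,0)}.\tag{5}$$

**Theorem 2 (lower bound).** *Let $j\in\{1,2\}$ and $\alpha_j<\beta$. Every scheme of type $j$ satisfies $\mathcal E(h)/h^r\to\infty$ for each $r>r_j$. If $\alpha_j<0$, then also $\liminf_{h\to0}\mathcal E(h)/h^j>0$.*

**Theorem 3 (construction).** *Let $j\in\{1,2\}$ and $\alpha_j>0$. There is a scheme of type $j$, for any prescribed offset when $j=1$, with the following properties.*

*(a) $\mathcal E(h)=O(h^r)$ for every $r<j\mu/(\mu-\min(\alpha_j,\beta))$. The bound on $r$ is read as $\infty$ if the denominator vanishes.*

*(b) If $\alpha_j>\beta$, then $\mathcal E(h)=0$ for all sufficiently small $h$.*

The proofs are in Appendices B and C, and both use the estimates of Appendix A. In outline, the AoI transform is quadratic in the service transform. Solving for the service transform requires a square root whose radicand has a double zero at each simple root of (4). Slotting splits these zeros into branch points, and the free parameters can rejoin only a few of them.

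A branch point that remains at real part $-\alpha<0$ adds an oscillation of size about $h^je^{-\alpha t}$ to the service density. When the oscillation overtakes $e^{-\mu t}$, the density turns negative. Balancing the two terms gives (5).

Theorems 1–3 combine as follows.

**Corollary 1.** *For phase-type service, the best error of a scheme of type $j\in\{1,2\}$ is:*

| Position of the root | Best error |
|---|---|
| $\alpha_j<0$ | $\Theta(h^j)$ |
| $0\le\alpha_j<\beta$ | $h^{j\mu/(\mu-\alpha_j)+o(1)}$ |
| $\alpha_j>\beta$ | $0$ for all small $h$ |

For $\alpha_j=\beta$ we prove only the upper bound in Theorem 3(a).

### B. Exact discretization and the critical load

Define
$$\frac1{2\rho_*}=\max_{u>0}\frac{-\sin u}{u},\qquad \rho_*=2.3016\ldots\tag{6}$$
The maximum is attained only at $u_*=4.4934\ldots$, where $\cos u_*<0$.

**Corollary 2.** *Suppose that $S$ is a finite mixture of exponentials, or that $S$ is phase-type with $\lambda<\mu$ and $\lambda\mathbb E[Se^{\lambda S}]\le\rho_*$. Then, for all small $h$, $\lceil\Delta/h\rceil$ has exactly the stationary AoI distribution of some Ber/G/1/1 queue.*

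*Proof.* For a mixture of exponentials and $\operatorname{Im}s>0$, we have $\operatorname{Im}G(s)<0$. Thus $2\lambda G(s)=\lambda+s$ has no nonreal solution, and $\alpha_1=\infty$.

For general $S$, let $0\le x<\mu$, and let $s$ be a root with $\operatorname{Re}s\ge-x$ and $\omega=\operatorname{Im}s>0$. Taking imaginary parts gives $\omega=-2\lambda\mathbb E[e^{-S\operatorname{Re}s}\sin\omega S]$. By (6), and because $S$ has a density,
$$\lambda\mathbb E[Se^{xS}]>\rho_*.\tag{7}$$
With $x=\lambda$, the second hypothesis therefore gives $\alpha_1>\lambda=\beta$. In both cases Theorem 3(b) applies. ∎

This covers the M/M/1/1 queue at every load, and each fixed phase-type service in sufficiently light traffic. The discrete service time is not required to be geometric.

**Corollary 3.** *Fix the load $\rho>0$.*

*(a) If $\rho\le\rho_*$, every phase-type service of load $\rho$ admits a type 1 scheme with $\mathcal E(h)=O(h^r)$ for some $r>1$.*

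*(b) If $\rho>\rho_*$, there is a phase-type service of load $\rho$ for which every type 1 scheme has $\liminf\mathcal E(h)/h>0$.*

*(c) For every $r>1$, there is a phase-type service of load $\rho$ for which every scheme of type $j$ has $\mathcal E(h)/h^{jr}\to\infty$, for $j=1,2$.*

*Proof.* For (a), inequality (7) with $x=0$ gives $\alpha_1>0$, and Theorem 3(a) applies.

For the other parts, scale time so that $\lambda=1$. First let $S=d$ with probability $c=\rho/d<1$, and $S=0$ otherwise. With $v=sd$, equation (4) becomes
$$v+2\rho-d=2\rho e^{-v}.\tag{8}$$

If $\rho>\rho_*$, take $d=\ln(\rho/\rho_*)+2\rho-2\rho_*\cos u_*>\rho$. Then $v=\ln(\rho/\rho_*)+\mathrm iu_*$ solves (8) and has positive real part.

For arbitrary $\rho$, put $v=v'-\ln(d/(2\rho))$ and divide (8) by $d$. As $d\to\infty$, the equation tends locally uniformly to $e^{-v'}=-1$. By Hurwitz's theorem it has solutions near $v'=\pi\mathrm i$ and $v'=3\pi\mathrm i$. So for large fixed $d$ there are two roots with $\operatorname{Im}s>0$ and $\operatorname{Re}s>-1/2$.

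Now replace $S$ by a sum of exponential phases of rate $\mu=(1-c+ck)/\rho$, using $k$ phases with probability $c$ and one phase otherwise. The load is still $\rho$. As $k\to\infty$, the transform converges to the two-point transform locally uniformly in $\mathbb C$, so the roots found above persist.

With the first choice of $d$ we get $\alpha_1<0$, which proves (b). With the second we get $\alpha_1\le\alpha_2<1/2<\beta$ and $r_j/j\le\mu/(\mu-1/2)\to1$, which proves (c). ∎

Thus, at every load, the orders 1 and 2 of Theorem 1 are the largest that hold for all phase-type service distributions.

## IV. Numerical Results

Let $S$ be Erlang with $k$ phases of rate $\lambda$, and put $N=k+1$. Then $\mu=\beta=\lambda$, and the roots are $\lambda(2^{1/N}e^{2\pi\mathrm il/N}-1)$. By Corollary 1, a scheme of type $j$ can be exact if $N<4j$. If $N>4j$, the optimal order is
$$r_j=\frac{j}{\min\{1,\;2^{1/N}\cos(2\pi j/N)\}}.\tag{9}$$
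The table evaluates this formula.

| Phases $k$ | 1 | 2 | 4 | 5 | 9 | 19 | 28 | 114 |
|---|---|---|---|---|---|---|---|---|
| Type 1 | exact | exact | 2.817 | 1.782 | 1.153 | 1.016 | 1 | 1 |
| Type 2 | exact | exact | exact | exact | 6.039 | 2.388 | 2.152 | 2 |

With four phases and $\theta=0$, for example, error $O(h^{2.81})$ is attainable and $O(h^{2.82})$ is not. With 114 phases, no scheme improves on the second order of Theorem 1.

## V. Conclusion

We have found the optimal order with which a Ber/G/1/1 queue of the correct limiting arrival rate reproduces the AoI distribution of an M/G/1/1 queue with phase-type service, except when $\alpha_j=\beta$. Depending on one pair of complex roots, tuning removes the error entirely, raises the order to an explicit finite value, or does not raise it at all.

The lower bounds concern the AoI distribution of a single discrete queue. They do not restrict further processing, such as extrapolation over several slot lengths. The boundary case and service times that are not phase-type remain open.

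## Appendix A: Transform Estimates

For the continuous queue, put
$$L=A(1+s/\lambda),\quad K=Y(1-Y),\quad R=1-2Y,\quad H=LK=AG(1-Y).\tag{10}$$
The roots are the zeros of $R$, and $R^2=1-4K$. By (1), the Laplace transform of $F$ is $H/s^2$. Since $G$ and $H$ are $O(1/|s|)$ at infinity, $F(0)=F'(0)=0$, and $H$ is the transform of the exponential polynomial $w=F''$.

For the discrete queue, write
$$p=1-e^{-\nu h},\qquad z=e^{-sh},\qquad t_n=(n-\tfrac12)h,\qquad\tau=(\theta-\tfrac12)h.$$
Define
$$Q(s)=\sum_{n\ge1}q_ne^{-st_n},\qquad L_h(s)=a\frac{\sinh((s+\nu)h/2)}{\sinh(\nu h/2)}=a\frac{1-(1-p)z}{pz^{1/2}}.\tag{11}$$
Then $Y_h:=aQ/L_h=\mathbb Ez^{I+B}$. For $\operatorname{Re}s>0$, equation (2) gives
$$L_hY_h(1-Y_h)=\frac{(1-z)^2}{h}\sum_{n\ge1}\Pr\{\Delta_h\le n\}e^{-st_n}.\tag{12}$$

Let $F_n=F((n+\theta)h)$ for $n\ge1$, and $F_n=0$ for $n\le0$. The target for (12) is
$$H_h(s):=\frac{(1-z)^2}{h}\sum_{n\ge1}F_ne^{-st_n}=\sum_{n\ge1}w_ne^{-st_n},\qquad w_n=\frac{F_n-2F_{n-1}+F_{n-2}}h.\tag{13}$$
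Since $|1-z|\le|s|h$ and $h\sum_n|e^{-st_n}|\le1/\operatorname{Re}s$,
$$|L_hY_h(1-Y_h)-H_h|\le\mathcal E(h)\,|s|^2/\operatorname{Re}s.\tag{14}$$

In the rest of this appendix, $a,\nu,\theta$ are free parameters. Put $K_h=H_h/L_h$ and
$$\varepsilon=|a-A|+|\nu-\lambda|+|\tau|+h^2,\tag{15}$$
$$P(s)=-\frac{a-A}{A}+(\nu-\lambda)\Big(\frac1\lambda-\frac1{s+\lambda}\Big)+\tau s+\frac{h^2}{24}(s^2-2\lambda s).\tag{16}$$
The polynomial $\Gamma(s)=(s+\lambda)P(s)$ has cubic coefficient $h^2/24$ and satisfies $\Gamma(-\lambda)=\lambda-\nu$. The linear map $(a-A,\nu-\lambda,\tau,h^2)\mapsto\Gamma$ is injective, so the norm of $\Gamma$ is comparable to $\varepsilon$.

Wherever $R\ne0$ and $|K_h-K|\le|R|^2/8$, use the principal square root to define
$$R_h=R\sqrt{1-4(K_h-K)/R^2},\qquad Y^*=\frac{1-R_h}2,\qquad Q^*=\frac{L_hY^*}a.\tag{17}$$
These functions solve the target equation:
$$R_h^2=1-4K_h,\qquad Y^*(1-Y^*)=K_h,\qquad Q^*=H_h/a+Q^*Y^*.\tag{18}$$

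Let $\mathcal P$ consist of $-\lambda$ and the poles of $G$, and write $\langle s\rangle=1+|s|$. "Away from" a set means at distance at least a fixed positive constant from it.

**Lemma 1.** *Consider a half-strip $\operatorname{Re}s\ge-C$, $|\operatorname{Im}s|\le\pi/h$, with $C$ fixed, and let $\varepsilon\to0$. The function $H_h$ continues meromorphically. Its poles in the half-strip are poles of $H$, with no larger order. Away from $\mathcal P$, we have $1/L_h=O(1/\langle s\rangle)$ and*
$$H_h-H=O(|\tau|+h^2\langle s\rangle),\qquad K_h-K=O(\varepsilon/\langle s\rangle+h^2).\tag{19}$$
*Away from $\mathcal P$ and the roots,*
$$Y^*-Y=O(\varepsilon/\langle s\rangle+h^2),\qquad Q^*-G=O(\varepsilon+h^2\langle s\rangle).\tag{20}$$
*On fixed compact subsets of these two regions, respectively,*
$$K_h-K=KP+O(\varepsilon^{3/2}),\qquad Y^*-Y=KP/R+O(\varepsilon^{3/2}).\tag{21}$$

*Proof.* Extend $F$ and $w$ to negative arguments by their exponential polynomial formulas, and put
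$$\tilde w(t)=\int_{-1}^1(1-|u|)\,w(t+\tau+uh)\,du.$$
This exponential polynomial has the exponents of $w$ and no larger degrees. Its coefficients differ from those of $w$ by $O(|\tau|+h^2)$. We have $w_n=h\tilde w(t_n)$ for $n\ge3$. With $c_0=F(\theta h)$ and $c_1=F((\theta-1)h)$, accounting for $n=1,2$ gives
$$H_h=h\sum_{n\ge1}\tilde w(t_n)e^{-st_n}+\frac{z^{1/2}}h\big[c_0-c_1+c_0(1-z)\big].\tag{22}$$
Here $c_0=O(h^2)$ and $c_0-c_1=w(0)h\tau+O(h^3)$. So the last term is $O(|\tau|+h^2\langle s\rangle)$.

Let $\chi(x)=1/(2\sinh(x/2))-1/x$. On $|\operatorname{Im}x|\le3\pi/2$ this function is analytic, each of its derivatives is bounded, and $\chi(0)=0$. Summing a geometric series and differentiating,
$$h\sum_{n\ge1}t_n^ie^{-(s+\gamma)t_n}=\frac{i!}{(s+\gamma)^{i+1}}+(-1)^ih^{i+1}\chi^{(i)}((s+\gamma)h).$$
The last term is analytic in the half-strip and is $O(h^2\langle s\rangle)$. This proves the claims about $H_h$.

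Next, $|\sinh(x/2)|\ge|x|/\pi$ for $|\operatorname{Im}x|\le\pi$, which bounds $1/L_h$. Also
$$\frac1{L_h}=\frac{2\sinh(\nu h/2)}{ah}\Big(\frac1{s+\nu}+h\chi((s+\nu)h)\Big)=\frac1L+O\Big(\frac\varepsilon{\langle s\rangle}+h^2\langle s\rangle\Big).\tag{23}$$
Writing $K_h-K=(H_h-H)/L_h+H(1/L_h-1/L)$ completes (19).

Away from the roots, $|R|$ is bounded below, so (17) gives
$$Y^*-Y=(K_h-K)/R+O(|K_h-K|^2).\tag{24}$$
This proves the first part of (20). The second follows from (17) for bounded $s$. For large $s$ it follows from $Q^*=H_h/(a(1-Y^*))$ and $G=H/(A(1-Y))$.

For (21), put $\psi(t)=F(t)e^{-st}$ and rewrite (13) as
$$H_h=\frac{4\sinh^2(sh/2)}{h^2}\,e^{s\tau}\;h\sum_{n\ge1}\psi((n+\theta)h).$$
The Euler–Maclaurin formula reads
$$h\sum_{n\ge0}\psi((n+\theta)h)=\frac H{s^2}-h(\theta-\tfrac12)\psi(0)-\tfrac{h^2}2(\theta^2-\theta+\tfrac16)\psi'(0)+O(h^3).$$
It also holds for the meromorphic continuation, uniformly for bounded $s$. To see this, expand $he^{-\theta xh}/(1-e^{-xh})$ at $x=s+\gamma$ and differentiate in $x$, for each term of $F$.

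Now $\psi(0)=\psi'(0)=0$, and the summand $n=0$ contributes $O(h^3)$. Since $h^3\le\varepsilon^{3/2}$,
$$H_h=H\,(1+\tau s+h^2s^2/12)+O(\varepsilon^{3/2}).$$
Using $\chi(x)=-x/24+O(x^3)$ in (23),
$$\frac L{L_h}=1-\frac{a-A}A+(\nu-\lambda)\Big(\frac1\lambda-\frac1{s+\lambda}\Big)-\frac{h^2}{24}(s^2+2\lambda s)+O(\varepsilon^2).$$
Multiplying gives the first part of (21), and (24) gives the second. ∎

## Appendix B: Proof of Theorem 2

Suppose that the theorem fails. Then, along a sequence $h\to0$, either $\mathcal E=O(h^r)$ with $r>r_j$, or $\alpha_j<0$ and $\mathcal E=o(h^j)$. We work along this sequence. By Definition 1, $\nu\to\lambda$.

**Step 1: the discrete queue converges.** By (14) and the estimate for $H_h$, which does not involve $a$,
$$aY_h(1-Y_h)\to AY(1-Y)$$
locally uniformly in $\operatorname{Re}s>0$. Evaluating at $s_0$ and using $y(1-y)\le1/4$ for real $y$ gives $\liminf a\ge A$.

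For real $s>0$ we have $1-s/a\le Y_h(s)\le\nu/(s+\nu)$. So $Y_h=1/2$ at some point of $[a/2,\nu]$. Evaluating there gives $\limsup a\le A$. Hence $\varepsilon\to0$.

The functions $Y_h$ are bounded by 1 in $\operatorname{Re}s>0$. Any locally uniform limit $Y_\infty$ satisfies $(1-2Y_\infty)^2=R^2$, so it is $Y$ or $1-Y$. The bound $Y_\infty(s)\le\lambda/(s+\lambda)$ excludes $1-Y$. By Montel's theorem, $Y_h\to Y$ locally uniformly.

Pass to a subsequence on which $\Gamma/\varepsilon$ tends to a polynomial $\Gamma_\infty$. This polynomial is nonzero and has degree at most 3. For type 1 we have $\varepsilon\ge|\tau|\ge ch$, so the cubic coefficient tends to zero. In both cases,
$$\Gamma_\infty\ne0,\qquad\deg\Gamma_\infty\le j+1,\qquad\varepsilon\ge ch^j.\tag{25}$$

**Step 2: a small error forces zeros of $\Gamma_\infty$.**

**Lemma 2.** *Let $\sigma$ be a root of multiplicity $\ell$. Suppose that either*

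*(i) $\operatorname{Re}\sigma>0$ and $\mathcal E=o(\varepsilon)$, or*

*(ii) $\operatorname{Re}\sigma=-\alpha$ with $0\le\alpha<\beta$, and $\mathcal E=O(\varepsilon^{r'})$ for some $r'>\mu/(\mu-\alpha)$.*

*Then $\Gamma_\infty$ vanishes at $\sigma$ to order at least $\ell$.*

*Proof of (i).* By (14) and (21), near $\sigma$,
$$(Y_h-Y)(1-Y-Y_h)=Y_h(1-Y_h)-K=KP+o(\varepsilon).$$
On a small circle about $\sigma$, the functions $(Y_h-Y)/\varepsilon$ therefore converge uniformly to $K\Gamma_\infty/((s+\lambda)R)$. They are analytic inside the circle, so the limit has no pole at $\sigma$. Since $K(\sigma)=1/4$, the claim follows.

*Proof of (ii).* The series $Q$ need not converge near $\sigma$, so we work in the time domain.

Choose $\kappa>1/(\mu-\alpha)$ with $1+\alpha\kappa<r'$. Choose $b\in(\alpha,\beta)$ with no root on $\operatorname{Re}s=-b$. Then take $\eta>0$ so small that no root has $0<\operatorname{Re}s\le\eta$, and
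$$(\mu-\eta)\kappa>1+\alpha\kappa,\qquad r'-\eta\kappa>1+\alpha\kappa,\qquad\eta\kappa<1/2.\tag{26}$$
Put $\Lambda=\ln(1/\varepsilon)$ and $T_0=\kappa\Lambda$. Note that $\Lambda\le2\ln(1/h)<\pi/h$. Call a quantity *negligible* if it is $O(\varepsilon^{1+\alpha\kappa+c})$ for some fixed $c>0$. Let $Z$ be the set of roots with $-b<\operatorname{Re}s\le0$. All of them are nonreal.

Let $\phi$ be the standard normal density, and set
$$M(T)=\sum_nq_n\phi(T-t_n)\ge0.$$
For a fixed finite sum $\Pi(s)=\sum_lc_le^{u_ls}$ with real $u_l$, define $\Pi M(T)=\sum_lc_lM(T+u_l)$. Then
$$\Pi M(T)=\frac1{2\pi\mathrm i}\int_{\operatorname{Re}s=\eta}Q\,\Pi\,e^{sT+s^2/2}\,ds.$$
We claim that, for $T=T_0+O(1)$,
$$\Pi M(T)=\sum_{\zeta\in Z}\frac1{2\pi\mathrm i}\oint_\zeta(Q^*-G)\,\Pi\,e^{sT+s^2/2}\,ds+\text{negligible},\tag{27}$$
where the circles have a small fixed radius less than $\eta$.

Since $|Q|\le1$ on the line, the part $|\operatorname{Im}s|>\Lambda$ contributes $e^{-\Lambda^2/2+O(\Lambda)}$, which is negligible. On the remaining segment, split $Q=(Q-Q^*)+G+(Q^*-G)$.

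- Both $Y_h$ and $Y^*$ tend to $Y$ uniformly on the segment. For $Y_h$ this follows from Step 1 and $|Y_h|\le a/|L_h|=O(1/\langle s\rangle)$. Hence $|1-Y_h-Y^*|$ is bounded below. Since $(Y_h-Y^*)(1-Y_h-Y^*)=Y_h(1-Y_h)-K_h$, (14) gives $Q-Q^*=O(\mathcal E\langle s\rangle^2)$. This term contributes $O(\mathcal Ee^{\eta T})$.
- Up to a negligible Gaussian tail, $G$ contributes $\Pi(g*\phi)(T)=O(e^{-(\mu-\eta)T})$.
- For $Q^*-G$, move the segment to $\operatorname{Re}s=-b$. This produces the circles in (27). By (20), the new segment contributes $O(\varepsilon e^{-bT})$, and the horizontal sides contribute $e^{-\Lambda^2/2+O(\Lambda)}$.

All these errors are negligible by (26) and $b>\alpha$. This proves (27).

If $\Pi$ vanishes at $\zeta$ to a large fixed order $N$, the term of $\zeta$ in (27) is negligible too. Indeed, let $\ell_\zeta$ be the multiplicity of $\zeta$, and shrink its circle to radius $\varepsilon^{1/(4\ell_\zeta)}$. On the annulus crossed, $|R|^2\ge c\varepsilon^{1/2}$ while $K_h-K=O(\varepsilon)$. So $Q^*$ is analytic and bounded there. On the small circle $e^{sT}=O(1)$, and the integral is $O(\varepsilon^{N/(4\ell_\zeta)})$.

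We now use positivity. The sum
$$\Pi_+(s)=\prod_{\zeta\in Z}\big(1+e^{\pi(s-\operatorname{Re}\zeta)/|\operatorname{Im}\zeta|}\big)^N$$
has positive coefficients and constant term 1. It vanishes to order at least $N$ at every $\zeta\in Z$. Therefore
$$0\le M(T)\le\Pi_+M(T)=\text{negligible}\qquad(T=T_0+O(1)).$$
It follows that $\Pi M(T_0)$ is negligible for *every* fixed $\Pi$.

Choose $v>0$ such that the numbers $e^{v\zeta}$, $\zeta\in Z$, are distinct. For $0\le i<\ell$, apply (27) with
$$\Pi_i(s)=(e^{vs}-e^{v\sigma})^{\ell-1-i}\prod_{\zeta\in Z\setminus\{\sigma\}}(e^{vs}-e^{v\zeta})^N.$$
The left side and all terms with $\zeta\ne\sigma$ are negligible. Hence so is the term of $\sigma$. On its circle, (21) gives
$$Q^*-G=\Big(\frac{L_h}a-\frac LA\Big)Y+\frac{HP}{AR}+O(\varepsilon^{3/2}).$$
The first term is analytic inside the circle. The last contributes $O(\varepsilon^{3/2+\alpha\kappa-\eta\kappa})$, which is negligible. Thus
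$$\operatorname{Res}_{s=\sigma}\ \frac{H\,\Pi_i\,e^{s^2/2}}{AR}\;P(s)\,e^{sT_0}$$
is negligible.

The fraction is independent of $h$ and has a pole of order exactly $i+1$. Also $|e^{\sigma T_0}|=\varepsilon^{\alpha\kappa}$. Leibniz's rule therefore gives
$$|P^{(i)}(\sigma)|\le C\Lambda^i\sum_{l<i}|P^{(l)}(\sigma)|+O(\varepsilon^{1+c}).$$
By induction, $P^{(i)}(\sigma)=O(\varepsilon^{1+c}\Lambda^{\ell^2})=o(\varepsilon)$ for all $i<\ell$. This proves the lemma. ∎

**Step 3: counting zeros.** If $\mathcal E=O(h^r)$ with $r>r_j$, then (25) gives $\mathcal E=O(\varepsilon^{r/j})$, where $r/j>\mu/(\mu-\max(\alpha_j,0))$. If $\alpha_j<0$ and $\mathcal E=o(h^j)$, then $\mathcal E=o(\varepsilon)$.

In either case Lemma 2 applies to $s_0$, to $s_1,\ldots,s_j$, and to their conjugates. So $\Gamma_\infty$ has at least $2j+1$ zeros, counted with multiplicity. This contradicts (25) and proves Theorem 2. ∎

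## Appendix C: Proof of Theorem 3

**Step 1: choice of $a,\nu,\theta$.** At a simple root $\sigma$, the function $K=(1-R^2)/4$ has a nondegenerate critical point with value $1/4$. By (19) and Rouché's theorem, $K_h$ has a unique nearby critical point $\sigma_h=\sigma+O(\varepsilon)$. It depends continuously on the parameters. By (21),
$$4K_h(\sigma_h)-1=P(\sigma)+O(\varepsilon^{3/2}).\tag{28}$$
Call $\sigma$ *matched* if the left side vanishes. For $\sigma=s_0$ the left side is real.

Suppose first that $j=1$, or that $j=2$ and $\alpha_1=\alpha_2$. Take $\nu=\lambda+h^j$. Use the prescribed offset if $j=1$, and $\theta=1/2$ if $j=2$. For a large constant $C$, expression (28) at $s_0$ has opposite signs at $a=A\pm Ch^j$. Some value of $a$ between them therefore matches $s_0$.

Suppose next that $j=2$ and $\alpha_1<\alpha_2$, so that $s_1$ is simple. Write $(a-A,\nu-\lambda,\tau)=h^2\mathbf v$. The map
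$$\mathbf v\mapsto h^{-2}(P(s_0),P(s_1))\in\mathbb R\times\mathbb C$$
is affine and independent of $h$. It is invertible, because a polynomial of degree at most 2 that vanishes at $s_0,s_1,\bar s_1$ is zero. Let $\mathbf v_*$ be its zero.

By (28) and Brouwer's fixed point theorem, some $\mathbf v=\mathbf v_*+o(1)$ matches $s_0$ and $s_1$, and hence $\bar s_1$. The offset is $\theta=1/2+O(h)$, which is admissible. At $\mathbf v_*$,
$$\Gamma(s)=\frac{h^2}{24}(s-s_0)(s-s_1)(s-\bar s_1).$$
Evaluating at $-\lambda$ gives
$$\nu-\lambda=(1+o(1))\frac{h^2}{24}(\lambda+s_0)|\lambda+s_1|^2.$$

In both cases, $s_0$ and all nonreal roots with real part above $-\alpha_j$ are matched, and
$$\varepsilon=O(h^j),\qquad\nu-\lambda\ge ch^j>0.\tag{29}$$

**Step 2: an exact signed solution.** Near a matched root, $1-4K_h$ has a double zero and, by Rouché's theorem, no other zero. It is thus the square of an analytic function, and $R_h$ extends analytically across a disc about the root.

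Fix $0<b<\min(\alpha_j,\beta)$ with no root on $\operatorname{Re}s=-b$. Then $Y^*$ is analytic in $\operatorname{Re}s\ge-b$, $|\operatorname{Im}s|\le\pi/h$. For large $|s|$ in this region, $R_h$ is the principal square root of $1-4K_h$. Moreover $K_h$ is a function of $z$ that vanishes at $z=0$. So $Y^*$ is an analytic function of $z$ on $|z|\le e^{bh}$, also vanishing at 0. By (11),
$$Q^*(s)=\sum_{n\ge1}q_n^*e^{-st_n}$$
with real coefficients that do not depend on $b$.

By (13), $H_h$ is $z^{-1/2}(1-z)/h$ times a probability generating function. Hence $H_h(0)=0$ and $H_h'(0)=1$. It follows from (17) that $Y^*(0)=Q^*(0)=1$. Differentiating $aQ^*(1-Y^*)=H_h$ at 0 then gives
$$\sum_nq_n^*=1,\qquad\frac1a=h\Big(\mathbb EI+\sum_nnq_n^*\Big).\tag{30}$$
By (12), (18) and (30), formula (2) applied to $q^*$ gives exactly the cumulative probabilities $F_n$. It remains to control the signs of $q_n^*$.

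**Step 3: a coefficient estimate.** For an exponential polynomial $f$, let $f_{[b]}$ be the sum of its terms $t^ie^{-\gamma t}$ with $\operatorname{Re}\gamma>b$. Put $\delta=h^j\ln(1/h)$. For any fixed $b>0$ such that $\operatorname{Re}s=-b$ avoids $\mathcal P$ and the roots, we claim that
$$\frac1{2\pi\mathrm i}\int_{-b-\mathrm i\pi/h}^{-b+\mathrm i\pi/h}Q^*e^{st_n}\,ds=g_{[b]}(t_n)+O(\delta e^{-bt_n}),\qquad n\ge3.\tag{31}$$

Use $Q^*=H_h/a+Q^*Y^*$ and $G=H/A+GY$. The integral of $H_h$ extracts a Laurent coefficient of the rational function $z^{1/2}H_h$ on $|z|=e^{bh}$. Poles inside this circle affect only indices $n\le0$, and the last term of (22) affects only $n=1,2$. So $H_h/a$ contributes
$$\tilde w_{[b]}(t_n)/a=w_{[b]}(t_n)/A+O(\varepsilon e^{-bt_n}).$$

On the segment, $\varepsilon=O(h)=O(1/\langle s\rangle)$. Hence (20) gives $Y^*=O(\langle s\rangle^{-2})$ and
$$Q^*Y^*-GY=O(\varepsilon\langle s\rangle^{-2}+h^2\langle s\rangle^{-1}).$$
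The absolute integral of this difference is $O(\delta)$. Since $GY=O(\langle s\rangle^{-3})$, extending the integral of $GYe^{st_n}$ to the whole line costs $O(h^2e^{-bt_n})$. The whole line gives $(g-w/A)_{[b]}(t_n)$. Adding the two contributions proves (31).

**Step 4: proof of (a).** For $b$ as in Step 2, the left side of (31) is $q_n^*/h$, and $g_{[b]}=g$. Thus
$$q_n^*=hg(t_n)+O(h\delta e^{-bt_n}),\qquad n\ge3.\tag{32}$$

Small times need a separate argument, since $g(0)$ may be zero. Let $g(t)\sim ct^i$ as $t\downarrow0$. By (10), $w=A(g-g*y)$, where $y$ is the bounded density of $X+S$. So $w(t)\sim Act^i$, and $F$ is convex on some interval $[0,t_*]$. Also
$$F_2/F_1=\Big(\frac{2+\theta}{1+\theta}\Big)^{i+2}+o(1)>2.$$
Hence $w_n\ge0$ whenever $(n+1)h\le t_*$. Comparing coefficients in (18) gives
$$q_n^*=\frac{w_n}a+\sum_{\substack{u+v+l=n\\u,v\ge1,\ l\ge0}}q_u^*q_v^*\,p(1-p)^l.\tag{33}$$
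By induction, $q_n^*\ge0$ for these $n$. We also get $q_1^*,q_2^*=O(h)$.

For $t\ge t_*/2$ we have $g(t)\ge ce^{-\mu t}$. With (32), this shows that
$$q_n^*\ge0\quad\text{whenever}\quad t_n\le T:=\frac{\ln(1/\delta)-C}{\mu-b}.\tag{34}$$
Beyond $T$, the negative part of $q_n^*$ is $O(h\delta e^{-bt_n})$.

Define the scheme by $p=1-e^{-\nu h}$ and $q_n=(q_n^*)^+/\sum_l(q_l^*)^+$. By (32), $\sum_n(1+t_n)|q_n^*|$ is bounded, and therefore
$$\xi:=\sum_n(1+t_n)|q_n-q_n^*|=O(T\delta e^{-bT})=O\big(T\delta^{\mu/(\mu-b)}\big).$$

By (2), the AoI probabilities are the convolution of $q$ with the sequence $d/\sum_ld_l$, where
$$d_l=h\sum_nq_n\Pr\{I+n>l\},\qquad l\ge0.$$
Define $d^*$ from $q^*$ in the same way. Then $\|d-d^*\|_1=O(\xi)$, the norms $\|d^*\|_1$ and $\|q^*\|_1$ are bounded, and $\sum_ld_l^*=1/a\to1/A$. So the AoI probabilities for $q$ and $q^*$ differ by $O(\xi)$ in $\ell^1$, and $\mathcal E(h)=O(\xi)$. Letting $b\uparrow\min(\alpha_j,\beta)$ proves (a).

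**Step 5: proof of (b).** Let $\alpha_j>\beta$. By (34), it suffices to prove $q_n^*\ge0$ for $t_n\ge c\ln(1/h)$.

Now take $b>\beta$ close to $\beta$. Then $-\beta$ is the only point of $\mathcal P$ in $\operatorname{Re}s\ge-b$. Every root in this half-plane is matched, and none lies on its boundary. Move the inversion contour for $q_n^*/h$ to $\operatorname{Re}s=-b$. The horizontal sides cancel by periodicity, and (31) gives
$$\frac{q_n^*}h=J(t_n)+g_{[b]}(t_n)+O(\delta e^{-bt_n}),\qquad J(t)=\frac1{2\pi\mathrm i}\oint Q^*e^{st}\,ds.\tag{35}$$
The integral is over a small fixed circle about $-\beta$. Since $L_h$ is entire, we may replace $Q^*$ in $J$ by $-L_hR_h/(2a)$.

Let $m$ be the order of the pole of $G$ at $-\beta$, with $m=0$ if $\lambda<\mu$. If $\lambda>\mu$, put $\Omega=1$. If $\lambda\le\mu$, use $\nu>\lambda$ to put
$$\Omega(s)=\sqrt{\frac{s+\nu}{s+\lambda}}=1+\frac1\pi\int_\lambda^\nu\sqrt{\frac{\nu-x}{x-\lambda}}\,\frac{dx}{s+x}.\tag{36}$$
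The second expression is Cauchy's formula around the cut $[-\nu,-\lambda]$. Its weight is positive and has total mass $(\nu-\lambda)/2$.

Near the circle, define
$$U_h=-\frac{(s+\beta)^mL_hR_h}{2a\,\Omega},\qquad\text{so that}\qquad U_h^2=\frac{(s+\beta)^{2m}L_h(L_h-4H_h)}{4a^2\,\Omega^2}.$$
By Lemma 1, the pole of $H_h$ at $-\beta$ has order at most $2m$ if $\lambda>\mu$, and at most $2m+1$ otherwise. Also $L_h(-\nu)=0$. Hence $U_h^2$ extends analytically to the disc.

On the circle, $U_h$ tends to $U=(s+\beta)^m(G-L/(2A))$. This function is analytic in the disc, and $U(-\beta)>0$. Choose the radius so that $\operatorname{Re}U>0$ on the closed disc. By the maximum principle, $U_h^2\to U^2$ there, so $U_h^2$ has no zero for small $h$. Thus $U_h$ itself extends analytically, tends uniformly to $U$, and is real on the real axis.

We now have
$$J(t)=\frac1{2\pi\mathrm i}\oint\frac{U_h(s)e^{st}}{(s+\beta)^m}\,\Omega(s)\,ds.$$
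By (36), this is a positive mixture of divided differences of $U_h(s)e^{st}$ at real nodes within $\nu-\lambda$ of $-\beta$. A divided difference of order $i$ equals the $i$th derivative at an intermediate point $x$, divided by $i!$. That derivative is
$$e^{xt}\big(U_h(x)t^i+O(t^{i-1})\big).$$
It is at least $ce^{xt}$ once $t$ exceeds a constant independent of $h$. There are two cases.

- If $m\ge1$, the term 1 in $\Omega$ gives $J(t)\ge ce^{-\beta t}$. The other terms of (35) are $O(e^{-bt_n})$. So $q_n^*>0$ once $t_n$ exceeds a constant.
- If $m=0$, then $\beta=\lambda$ and $g_{[b]}=g>0$. By (29) and (36), $J(t)\ge ch^je^{-\nu t}$. Since $\nu\to\lambda<b$, this dominates $O(\delta e^{-bt})$ once $t\ge C\ln\ln(1/h)$.

In both cases, all $q_n^*$ are nonnegative for small $h$. Then $q=q^*$ and $\mathcal E(h)=0$, which proves Theorem 3. ∎
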